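# Sharp Risk of Linear Knowledge Distillation for Arbitrary Teachers and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear student trained by gradient descent on mixed hard and soft labels converges to a minimum-norm interpolator of logits. The existing bound on its zero-one risk assumes an isotropic Gaussian mixture with $d\gtrsim n^2$. It has an unspecified constant in the exponent and leaves the teacher's effect inside a random factor. We replace it with a two-sided deterministic formula with non-asymptotic error bounds. The formula allows an arbitrary mean and covariance, and any measurable teacher satisfying a moment condition. For isotropic data with $d\ge(1+c)n$, it gives the optimal constant and the exact threshold at which distillation improves on interpolating the labels. For general covariance, it gives the best teacher in closed form, and this is usually not the Bayes teacher. We exhibit mixtures on which both label training and distillation from the Bayes teacher leave the student at chance, while another teacher makes its error exponentially small in a power of $n$.

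## 1. Introduction

In knowledge distillation (KD) [14], a student learns from a teacher's predicted probabilities as well as from the labels. A theory of KD should predict the student's test error from the teacher and say which teacher to use.

Existing answers are of three kinds: (1) replica calculations for particular teachers with $d$ proportional to $n$ [21, 23]; (2) precise formulas for the squared error in regression [15, 27]; and (3) a finite-sample classification bound for *linear knowledge distillation* (LKD) [1]. Section A discusses these further. Our starting point is Theorem 5 of [1]. For the mixture $\mathcal N(\pm\mu,I_d)$ with $m=\|\mu\|^2\gtrsim1$ and $d\gtrsim\max\{n^2,n\sqrt{m\log n}\}$, it shows that with probability $1-O(1/n)$, a student $w_\lambda$ with $\mu^\top w_\lambda\ge0$ satisfies

$$\mathcal R(w_\lambda)\le\exp\Big(-C\cdot\mathsf{Imp}(\lambda,\mathcal T)\cdot\frac{nm^2}{d+nm}\Big).\tag{1}$$

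Here $C$ is unspecified, and $\mathsf{Imp}$ is a random ratio of squared cosines involving the inverse Gram matrix. That paper estimates $\mathsf{Imp}$ for four teachers, each built from one linear function of the input.

**Contribution.** Theorem 3 determines the student's risk for a general teacher, which may depend nonlinearly on all $d$ coordinates, and for a general covariance. Its error bounds have no explicit dependence on $d$ or on the condition number. Corollary 4 turns (1) into an asymptotic equality, extends it to $d\ge(1+c)n$ and to vanishing signal, and evaluates $\mathsf{Imp}$. Theorem 5 identifies the optimal teacher. Theorem 6 shows that the choice of teacher can decide whether the student learns at all.

## 2. Problem setup

We use the training procedure of [1]. A student $w\in\mathbb R^d$ has risk $\mathcal R(w)=\Pr[y\,w^\top x<0]$. Let $\sigma$ be the sigmoid and $\ell_p(u)=-p\log\sigma(u)-(1-p)\log\sigma(-u)$. Given a teacher $\mathcal T:\mathbb R^d\to\mathbb R$ and a weight $\lambda\in[0,1]$, gradient descent is run from zero on

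$$\frac1n\sum_{i=1}^n\Big[(1-\lambda)\,\ell_{(1+y_i)/2}(w^\top x_i)+\lambda\,\ell_{\sigma(\mathcal T(x_i))}(w^\top x_i)\Big].$$

**Assumption 1 (Data).** *We have $d>n$. The samples are i.i.d., with $y$ uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\Sigma)$, where $\mu\ne0$ and $\Sigma\succ0$.*

**Assumption 2 (Teacher).** *The teacher is measurable and does not depend on the training sample. It may use fresh independent randomness on each input.*

The signed feature $\tilde x=yx$ has law $\mathcal N(\mu,\Sigma)$ and is independent of $y$. Hence, for $w\neq0$,

$$\mathcal R(w)=\Phi(-\gamma(w)),\qquad \gamma(w):=\mu^\top w/\|w\|_\Sigma.\tag{2}$$

**Notation.** $\Phi$ is the standard normal distribution function, and $m=\mu^\top\Sigma^{-1}\mu$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm. In asymptotic statements $n\to\infty$, and all parameters may vary with $n$ unless declared fixed.

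## 3. Main results

The proofs are in Section B.

### 3.1. Implicit bias and its population counterpart

Define the *signed target*

$$a=g_\lambda(y\mathcal T(x)),\qquad g_\lambda(u)=\log\frac{\exp(u)+1-\lambda}{\lambda}\qquad(0<\lambda\le1).$$

Let $\widetilde X$ have rows $\tilde x_i^\top$. By [1, Lemma 3], gradient descent with step size below $8n/\|\widetilde X\|^2$ converges to

$$w_\lambda=\widetilde X^\dagger(a_1,\dots,a_n)^\top .$$

Following [1], we define the baseline $w_0$ by $a\equiv1$. Its direction is the limit of that of $w_\lambda$ as $\lambda\downarrow0$. Label training converges in direction to the hard-margin SVM [22], which equals $w_0$ when every sample is a support vector, as happens in the regime of (1).

The following quantities depend only on $(n,\mu,\Sigma)$. Put $S=\Sigma+\mu\mu^\top$, and let $\kappa>0$ be the unique solution of $\operatorname{tr}S(S+\kappa I)^{-1}=n$. Set

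$$G=(S+\kappa I)^{-1},\quad N=GSG,\quad \delta=1-\frac{\operatorname{tr}(SN)}n,\quad \omega=\frac{\operatorname{tr}(\Sigma N)}{n\delta},\quad k=\frac{\operatorname{tr}(\Sigma N)}{\|\Sigma^{1/2}N\Sigma^{1/2}\|}.$$

The number $\delta\in(0,1)$ measures the distance from the interpolation threshold, and $k\ge1$ is an effective rank. When $\Sigma=I$, we have $\delta\approx1-n/d$ and $k\ge4n\delta$.

The teacher enters through the population ridge fit of the target and its residual:

$$\bar w=G\,\mathbb E[a\tilde x],\qquad e=a-\bar w^\top\tilde x,\qquad\tau=\|e\|_2 .$$

Our prediction for $\gamma(w_\lambda)$ is

$$\Gamma=\frac{\mu^\top\bar w}{\sqrt V},\qquad V=\|\bar w\|_\Sigma^2+\omega\tau^2.\tag{3}$$

Finally, let $\rho$ be the cosine in $L^2$ between $a$ and $\mu^\top G\tilde x$, so that $\mu^\top\bar w=\rho\|a\|_2\|\mu\|_N$.

### 3.2. Risk formula

**Theorem 3.** *Fix $q\ge2$. There are a constant $C_q$ and an absolute constant $c_0$ with the following property. Suppose that Assumptions 1 and 2 hold, $n\delta\ge C_q$, $\lambda\in[0,1]$, and $0<\|a\|_{3q}<\infty$. Put $\chi=\|e\|_{3q}/\|e\|_2$. Then, whenever $w_\lambda\ne0$,*

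$$\mathcal R(w_\lambda)=\Phi\Big(-\frac{\Gamma+\varepsilon_1}{\sqrt{1+\varepsilon_2}}\Big),$$

*where the random variables $\varepsilon_1,\varepsilon_2$ satisfy*

$$\|\varepsilon_1\|_q\le C_q\delta^{-c_0}\chi\Lambda,\qquad\|\varepsilon_2\|_q\le C_q\delta^{-c_0}\chi^2\Big(\frac1{\sqrt n}+\frac1{\sqrt k}\Big),\qquad \Lambda:=\frac{\tau\|\mu\|_N}{\sqrt{nV}} .$$

*If $\rho\ne0$, then $\Lambda\le|\Gamma|/(|\rho|\sqrt n)$.*

By Markov's inequality, both errors are at most $t$ times these bounds with probability at least $1-2t^{-q}$. In particular, if $\chi$ and $1/\delta$ are bounded and $k,\ n\rho^2\to\infty$, then

$$\mathcal R(w_\lambda)=\Phi\big(-(1+o_P(1))\Gamma\big).$$

To leading order, the teacher therefore affects the student only through $\mathbb E[a\tilde x]$ and $\mathbb E a^2$.

**Remark.** Section B.2 verifies the following statements.

(a) If $\operatorname{tr}\Sigma\ge(1+c)n\|\Sigma\|$, then $\delta\ge(1-1/n)\,c/(1+c)$ for every $\mu$.

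(b) For hard labels, and for linear teachers at $\lambda=1$, we have $\chi\le C_q$. For any teacher,

$$\chi\le C_q\,(1+\|S\|/\kappa)\,\|a\|_{3q}/\|a\|_2.\tag{4}$$

(c) The rate $n^{-1/2}$ cannot be improved, even for $\Sigma=I$ and the Bayes teacher.

### 3.3. The exact gain over label interpolation

Let $\Sigma=I$. The factor in (1) is then $\mathsf{Imp}=\gamma(w_\lambda)^2/\gamma(w_0)^2$; see [1, Eqs. (35)–(37)]. Also, $\rho$ is the cosine between $a$ and $\mu^\top\tilde x$. With $\Pi$ the projection onto $\mu^\perp$, define

$$\beta^2=\frac{\|\Pi\,\mathbb E[a\tilde x]\|^2}{\mathbb Ea^2},\qquad\psi=\frac m{\rho^2}\Big(1-\rho^2-\frac nd\beta^2\Big)\ge0 .$$

**Corollary 4.** *Fix $c\in(0,1)$, and suppose that $\Sigma=I$, $d\ge(1+c)n$ and $m\ge n^{-1+c}$.*

*(i) With probability $1-O(1/n)$, simultaneously for all teachers and all $\lambda$ with $w_\lambda\neq 0$ and $\mu^\top w_\lambda\ge0$,*

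$$\mathcal R(w_\lambda)=\Phi\left(-\sqrt{(1+o(1))\Big(1-\frac nd\Big)\,\mathsf{Imp}(\lambda,\mathcal T)\,\frac{nm^2}{d+nm}}\right).$$

*(ii) If $\chi=O(1)$ and $n\rho^2\to\infty$, then*

$$\mathsf{Imp}(\lambda,\mathcal T)=(1+o_P(1))\Big[1+(\psi-1)\frac{d+nm}{d(1+m)}\Big]^{-1}.\tag{5}$$

We have $\Phi(-z)\le\exp(-z^2/2)$ for $z\ge0$, and $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$. Part (i) therefore proves (1) on a larger range, with the optimal constant $C=\frac12(1-n/d)-o(1)$.

The deterministic factor in (5) exceeds one exactly when $\psi<1$. For fixed $m$ and $\rho>0$, this decides whether $w_\lambda$ beats $w_0$, provided $\psi$ stays away from one. We evaluate it for the four teachers of [1] at $\lambda=1$.

**Example 1: Bayes teacher.** For $\mathcal T(x)=2\mu^\top x$ we have $\psi=0$. The gain is $(1+1/m)\,d/(d-n)$, the largest that (5) allows.

**Example 2: Biased teacher.** For $\mathcal T(x)=2\mu^\top x+b$ we have $\psi=b^2/(4m+4)$. The threshold is $b^2=4m+4$, whereas the sufficient condition in [1] is $b^2\lesssim2m+1$.

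**Example 3: Noisy teacher.** If the Bayes logit is flipped with fixed probability $p<1/2$, then $\psi=m((1-2p)^{-2}-1)$. The sufficient condition $p<\frac12-\sqrt{m/(4m+4)}$ of [1] is thus the exact threshold, at every aspect ratio covered by the corollary.

**Example 4: Linear teacher.** If $\mathcal T(x)=v^\top x$ and $v$ makes an acute angle $\varphi$ with $\mu$, then $\psi=(1-\frac nd)\frac m{1+m}\tan^2\varphi$. The threshold is $\tan^2\varphi=(1+1/m)\,d/(d-n)$, whereas [1] requires $\tan^2\varphi\lesssim1+1/(2m)$.

### 3.4. Which teacher is best?

For general $\Sigma$, the Bayes teacher is $\mathcal T(x)=2\mu^\top\Sigma^{-1}x$. Define

$$W=\Sigma+\omega\kappa^2S^{-1},\qquad\Gamma_\star=\sqrt{\mu^\top W^{-1}\mu},\qquad v_\star=(I+\kappa S^{-1})W^{-1}\mu .$$

**Theorem 5.** *(i) Every nonzero square-integrable target satisfies $|\Gamma|\le\Gamma_\star$. Moreover, $\Gamma=\Gamma_\star$ if and only if $a$ is a positive multiple of $v_\star^\top\tilde x$.*

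*(ii) Suppose that $1/\delta=O(1)$ and $k\to\infty$. Every sequence of teachers and weights with $\chi=O(1)$ satisfies $\gamma(w_\lambda)\le(1+o_P(1))\Gamma_\star$. Pure distillation from $\mathcal T(x)=v_\star^\top x$ achieves $\gamma(w_1)=(1+o_P(1))\Gamma_\star$.*

*(iii) If $\mu$ has nonzero components in at least three eigenspaces of $\Sigma$, the Bayes teacher has $\Gamma<\Gamma_\star$ for every $\lambda$.*

The next result shows how large the gap can be.

**Theorem 6.** *Fix $\alpha\in(0,1/5)$. Let $d=n^4$, $\Sigma=\operatorname{diag}(n^{2-\alpha},1,\dots,1)$ and $\mu=n^{1-\alpha}(\mathbf e_1+\mathbf e_2)$.*

*(i) The risk of the hard-margin SVM tends to $1/2$ in probability. So does the risk of the student of the Bayes teacher, for every deterministic sequence $\lambda_n\in[0,1]$.*

*(ii) The teacher $\mathcal T(x)=\mathbf e_2^\top S^{-1}x$ has risk $\exp(-(\frac12+o(1))n^\alpha)$. At $\lambda=1$, its student has risk*

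$$\exp\big(-(\tfrac12+o_P(1))\,n^{1-4\alpha}\big).$$

**Implication.** On isotropic data with $m\gtrsim1$ and $d\ge(1+c)n$, distillation improves the error exponent of $w_0$ by at most a constant factor. On anisotropic data the gain is unbounded, because a teacher can cancel the student's preference for high-variance directions. The teacher in Theorem 6 does this by giving the first coordinate the opposite sign to the Bayes rule. Its student outperforms the student of the Bayes teacher, and also outperforms its own teacher.

## 4. Conclusion

We determined the zero-one risk of a distilled linear student on Gaussian mixtures from a population ridge fit of its target logits. The formula gives the optimal constant in the earlier bound, the threshold for improvement on isotropic data, and the optimal teacher for general covariance.

**Limitation.** We treat Gaussian noise and the limit of training. Except in Corollary 4(i), the teacher must be independent of the student's sample. We have not optimized the power of $1/\delta$, and sharp concentration requires large $k$. When some samples are not support vectors, Section 3.3 compares distillation with $w_0$ and makes no claim about the SVM.

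## Appendix A. Related Work

**Theory of distillation.** Phuong and Lampert [20] identified the limit of pure linear distillation, and [1] extended it to mixed supervision. The map $g_\lambda$, the factor $\mathsf{Imp}$ and the four examples come from [1]. Its Eq. (115) is the counterpart of (5) for the Bayes teacher when $d\gtrsim n^2$. Menon et al. [18] explain the value of Bayes probabilities through variance reduction, and Xie et al. [28] show that distillation makes SGD more efficient. The replica method has been applied to distillation on Gaussian mixtures in [21, 23].

The closest predecessor of Theorem 5 is Ildiz et al. [15]. They optimize over linear teachers in ridgeless regression, with $d$ proportional to $n$ and a well-conditioned covariance, and find that the optimum differs from the true parameter under anisotropy. The idea of choosing a teacher to offset implicit shrinkage is theirs. We optimize the zero-one risk over nonlinear teachers as well, allow general spectra, and obtain a separation between chance and vanishing error. Wu et al. [27] obtain improved regression rates from weak teachers in a random feature model.

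**Classification on Gaussian mixtures.** For hard labels, finite-sample results with unspecified constants in the exponent appear in [4, 5, 12, 24, 26], and exact proportional asymptotics appear in [16, 17]. We do not claim the hard-label proportional limit as new.

**Ridgeless regression.** The effective penalty $\kappa$, the inflation factor $1/\delta$, and the description of an interpolator as a ridge fit plus noise are familiar from regression [7, 11, 13, 19]. The sharp results of [7, 11] assume a linear response with independent noise. Misiakiewicz and Saeed [19] treat the squared test error of kernel regression for general targets. Classification requires separate relative estimates of $\mu^\top w$ and $\|w\|_\Sigma$, here for a non-centered design and a residual that depends on the features.

Our proof uses the leave-one-out method, as in [9], and a split of the spectrum into head and tail, as in [2]. The approximation of a residual projection by a resolvent in (11) is related to [8].

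## Appendix B. Deferred Proofs

We drop tildes, so $x\sim\mathcal N(\mu,\Sigma)$ and $X=\widetilde X$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, and put $t_j=s_j/(s_j+\kappa)$. Then

$$\sum_jt_j=n,\qquad\sum_jt_j(1-t_j)=\kappa\operatorname{tr}N=n\delta .$$

The vector $\xi=S^{-1/2}x$ has law $\mathcal N(\nu,I-\nu\nu^\top)$, where $\nu=S^{-1/2}\mu$ and $\|\nu\|<1$. In particular $\mathbb E\xi\xi^\top=I$. Put $\Xi=XS^{-1/2}$ and $\theta=\mathbb E[e\xi]$.

The vector $\bar w$ minimizes $\mathbb E(a-w^\top x)^2+\kappa\|w\|^2$. Together with Bessel's inequality, this gives

$$\kappa\bar w=\mathbb E[ex]=S^{1/2}\theta,\qquad\|\theta\|\le\tau\le\|a\|_2.\tag{6}$$

In particular, $\tau>0$ unless $a=0$ almost surely.

### B.1. Proof of Theorem 3

The proof has three steps.

- We show that each sample has squared distance about $n\kappa$ from the span of the others.
- We deduce an equation for $w_\lambda-\bar w$ and bound its linear functionals.
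- We use the same equation to evaluate its quadratic forms.

**Conventions.** Put $\varsigma=\|e\|_{3q}=\chi\tau$. For a deterministic $b$, we write $U\prec b$ or $U=O_\prec(b)$ if $\|U\|_p\le C_{p,q}\delta^{-c}b$ whenever $n\delta\ge C_{p,q}$, with $c$ absolute. This is asserted for all fixed finite $p$ when $b$ does not involve $\varsigma$. When $b$ contains the factor $\varsigma^j$ with $j\in\{1,2\}$, it is asserted for all fixed $p<3q/j$. Such bounds multiply by Hölder's inequality, and $p=q$ is always allowed.

We use three standard facts, for $p\ge2$.

**(F1)** For deterministic $u$ and $A$, the $L^p$ norms of

$$u^\top\xi,\qquad\|A\xi\|,\qquad\xi^\top A\xi-\operatorname{tr}A,\qquad\|\Xi A\|$$

are at most $C_p$ times $\|u\|$, $\|A\|_F$, $\|A\|_F$ and $\sqrt n\|A\|+\|A\|_F$, respectively. To see this, write $\xi=\nu+(I-\nu\nu^\top)^{1/2}z$ with $z$ standard Gaussian, and apply Gaussian concentration and the Hanson–Wright and Chevet inequalities [25]. We also apply these bounds conditionally when $u$ or $A$ is independent of $\xi$.

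**(F2)** If $Z$ is a $j\times l$ standard Gaussian matrix with $2\le j\le l$, then for $t\ge1$ ([6]; [10, Proposition A.3]),

$$\Pr\Big[\|Z^\dagger\|\ge\frac{3t\sqrt l}{l-j+1}\Big]\le t^{-(l-j+1)}.$$

**(F3)** If $F$ is a function of at most $n$ independent samples and $F_i$ does not depend on sample $i$, then $\|F-\mathbb EF\|_p\le C_p\sqrt n\max_i\|F-F_i\|_p$. This follows from Burkholder's inequality [3], since the $i$th Doob martingale difference has $L^p$ norm at most $2\|F-F_i\|_p$.

We also use the a priori bounds of Lemma 10, which is proved independently in Section B.6.

**Leaving one sample out.** Write $w=w_\lambda$, $P=I-X^\dagger X$, $B=S^{1/2}PS^{1/2}$ and $\Delta=w-\bar w$. A subscript $i$ on $X,w,P,B,\Delta$ means that sample $i$ is deleted, with $\kappa$ and $\bar w$ unchanged. Define

$$D_i=x_i^\top P_ix_i,\qquad r_i=a_i-x_i^\top w_i,\qquad h_i=w-w_i .$$

The $i$th column of $X^\dagger$ is $P_ix_i/D_i$. Indeed, this vector lies in the row space, has inner product one with $x_i$, and is orthogonal to the other rows. Using $w=X^\top(X^\dagger)^\top w$ and $P_iw_i=0$, we obtain

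$$h_i=\frac{r_i}{D_i}P_ix_i,\qquad w=\sum_i\frac{r_i}{D_i}x_i,\qquad I-P=\sum_i\frac{P_ix_ix_i^\top}{D_i}.\tag{7}$$

Lemma 10 gives $1/D_i\le\|X^\dagger\|^2\prec1/(n\kappa)$.

**Lemma 7.** *We have $\eta_i:=n\kappa/D_i-1\prec n^{-1/2}$.*

**Proof.** By Lemma 10, $\|B_i\|_F^2\le\|B_i\|\operatorname{tr}B_i\prec n\kappa^2$. Hence (F1) gives $D_i-\operatorname{tr}B_i\prec\sqrt n\,\kappa$.

Deleting a second sample $j$ changes $P_i$ to $P_{ij}=P_i+uu^\top$, where $u$ is a unit vector in the range of $P_{ij}$. This changes $\operatorname{tr}B_i$ by $u^\top Su\le\|B_{ij}\|\prec\kappa$. With $\bar D=\mathbb ED_i$, (F3) therefore gives

$$D_i-\bar D\prec\sqrt n\,\kappa.\tag{8}$$

To identify $\bar D$, put $U=\mathbb E\operatorname{tr}(SGP)$ and $Y_i=x_i^\top GP_ix_i$. Since $\operatorname{tr}(SG)=\operatorname{tr}(I-P)=n$ and $I-SG=\kappa G$, (7) gives

$$\operatorname{tr}(SGP)=\kappa\operatorname{tr}(G(I-P))=\kappa\sum_iY_i/D_i .$$

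Thus $\mathbb E[Y_i/D_i]=U/(n\kappa)$. Also $|Y_i|/D_i\le\|Gx_i\|/\sqrt{D_i}\prec1/\kappa$, because $\operatorname{tr}N\le n/\kappa$. By (8),

$$\mathbb EY_i=\mathbb E\big[(Y_i/D_i)D_i\big]=\frac{\bar D}{n\kappa}U+O_\prec(\sqrt n).$$

On the other hand, $\mathbb EY_i=\mathbb E\operatorname{tr}(SGP_i)$ differs from $U$ by at most one. Finally, $P$ has rank $d-n$, so $U\ge\sum_{j>n}t_j\ge n\delta/2$. The last inequality follows from

$$n\delta\le\sum_{j\le n}(1-t_j)+\sum_{j>n}t_j=2\sum_{j>n}t_j .$$

Hence $\bar D/(n\kappa)-1\prec n^{-1/2}$. Combine this with (8) and $1/D_i\prec1/(n\kappa)$. ∎

**Lemma 8.** *For every deterministic $v$,*

$$v^\top h_i\prec\varsigma\|v\|_N/n,\qquad v^\top\Delta\prec\varsigma\|v\|_N/\sqrt n,\qquad v^\top\Delta_i\prec\varsigma\|v\|_N/\sqrt n .$$

**Proof.** We have $\Delta_i=X_i^\dagger(e_j)_{j\ne i}-P_i\bar w$. By (6) and Lemma 10,

$$\|\Delta_i\|_S\le\|S^{1/2}X_i^\dagger\|\Big(\sum_{j\ne i}e_j^2\Big)^{1/2}+\frac{\|B_i\|\tau}\kappa\prec\varsigma .$$

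Thus $r_i=e_i-x_i^\top\Delta_i\prec\varsigma$ by (F1). Lemma 10 and (F1) also give $x_i^\top P_iv\prec\kappa\|v\|_N$. The bound on $v^\top h_i$ follows from (7), and then (F3) gives

$$v^\top(\Delta-\mathbb E\Delta)\prec\varsigma\|v\|_N/\sqrt n.\tag{9}$$

Let $\mathbb E_i$ integrate over sample $i$, and put $f_i=r_ix_i-\mathbb E_i[r_ix_i]$. By (6), $\mathbb E_i[r_ix_i]=\kappa\bar w-S\Delta_i$. By (7), $\kappa w=\frac1n\sum_i(1+\eta_i)r_ix_i$. Substituting $\Delta_i=\Delta-h_i$ yields the exact identity

$$\Delta=\frac1n\sum_iG\,(f_i+\eta_ir_ix_i+Sh_i).\tag{10}$$

Here $\mathbb Ef_i=0$. Since $\|Gv\|_S=\|v\|_N$, Lemma 7 gives $\eta_ir_i\,v^\top Gx_i\prec\varsigma\|v\|_N/\sqrt n$. Since $\|SGv\|_N\le\|v\|_N$, the bound on $h_i$ gives $v^\top GSh_i\prec\varsigma\|v\|_N/n$. Therefore $v^\top\mathbb E\Delta\prec\varsigma\|v\|_N/\sqrt n$. The remaining claims follow from (9) and $\Delta_i=\Delta-h_i$. ∎

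Apply Lemma 8 to the linear target $a=v^\top x$. In this case $e=\kappa v^\top Gx$ is Gaussian and $\Delta_i=(\kappa G-P_i)v$. Since $q$ is arbitrary for this target, all deterministic $u,v$ satisfy

$$u^\top(P_i-\kappa G)v\prec\kappa\|u\|_N\|v\|_N/\sqrt n.\tag{11}$$

**Lemma 9.** *For a deterministic $M\succ0$, put $T_M=\operatorname{tr}(MN)$, $o_M=\|M^{1/2}NM^{1/2}\|$ and $\epsilon_M=n^{-1/2}+\sqrt{o_M/T_M}$. Then*

$$\|\Delta\|_M^2=\frac{T_M}n\Big(\frac{\tau^2}\delta+O_\prec(\varsigma^2\epsilon_M)\Big).$$

**Proof.** Write $M=\sum_jv_jv_j^\top$, so that $\sum_j\|v_j\|_N^2=T_M$. Lemma 8 and Minkowski's inequality give

$$\|\Delta\|_M,\ \|\Delta_i\|_M\prec\varsigma\sqrt{T_M/n},\qquad\|h_i\|_M,\ \|GSh_i\|_M\prec\varsigma\sqrt{T_M}/n.\tag{12}$$

*Fluctuation.* Lemma 10 gives $\|S^{1/2}P_iM^{1/2}\|\prec\kappa\epsilon_M\sqrt{T_M}$. Applying (F1) conditionally on the other samples, and using (12),

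$$\|\Delta\|_M^2-\|\Delta_i\|_M^2=\frac{2r_i}{D_i}x_i^\top P_iM\Delta_i+\|h_i\|_M^2\prec\frac{\varsigma^2\epsilon_MT_M}{n^{3/2}}.\tag{13}$$

By (F3), $\|\Delta\|_M^2-\mathbb E\|\Delta\|_M^2\prec\varsigma^2\epsilon_MT_M/n$.

*Mean.* Define

$$A=S^{1/2}P_1MGS^{1/2}=(S^{1/2}P_1M^{1/2})(M^{1/2}N^{1/2}),$$

which is independent of sample 1. Lemma 10 gives $\|A\|_F\prec\kappa\sqrt{T_Mo_M}$. By (11),

$$\operatorname{tr}A=\sum_j(SGv_j)^\top P_1v_j=\kappa T_M+O_\prec(\kappa T_M/\sqrt n).$$

Hence (F1) gives

$$\xi_1^\top A\xi_1=\kappa T_M\big(1+O_\prec(\epsilon_M)\big).\tag{14}$$

By (10) and exchangeability, $\mathbb E\|\Delta\|_M^2=\mathbb E\,\Delta^\top MG(f_1+\eta_1r_1x_1+Sh_1)$. Substitute $\Delta=\Delta_1+h_1$ in the first two terms. Since $\mathbb E\,\Delta_1^\top MGf_1=0$, the result is the expectation of

$$\frac{(1+\eta_1)^2r_1^2}{n\kappa}\,\xi_1^\top A\xi_1-\frac{r_1}{D_1}\xi_1^\top A(\theta-S^{1/2}\Delta_1)+\eta_1r_1\,\Delta_1^\top MGx_1+\Delta^\top MGSh_1 .$$

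We treat the four terms in order.

1. By (14) and Lemma 7, the first is $r_1^2T_M/n+O_\prec(\varsigma^2\epsilon_MT_M/n)$. This needs no independence between $r_1$ and $\xi_1$, which is why the teacher can be arbitrary.
2. The second is $O_\prec(\varsigma^2\sqrt{T_Mo_M}/n)$, by (F1) and $\|\theta-S^{1/2}\Delta_1\|\prec\varsigma$.
3. The third obeys the same bound, by (F1), (12) and $\|N^{1/2}M\Delta_1\|\le\sqrt{o_M}\|\Delta_1\|_M$.
4. The fourth is $O_\prec(\varsigma^2T_M/n^{3/2})$, by Cauchy–Schwarz and (12).

It follows that

$$\mathbb E\|\Delta\|_M^2=\frac{T_M}n\big(\mathbb Er_1^2+O_\prec(\varsigma^2\epsilon_M)\big).\tag{15}$$

*The residual.* By (6),

$$\mathbb Er_1^2=\tau^2-2\,\mathbb E[(S^{1/2}\theta)^\top\Delta_1]+\mathbb E\|\Delta_1\|_S^2 .$$

Since $\|S^{1/2}\theta\|_N\le\tau$, the middle term is $O_\prec(\varsigma^2/\sqrt n)$ by Lemma 8. For $M=S$ we have $T_S=n(1-\delta)$ and $o_S\le1$, so $\epsilon_ST_S/n\le2/\sqrt n$. Equations (13) and (15) now give

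$$\mathbb Er_1^2=\tau^2+(1-\delta)\mathbb Er_1^2+O_\prec(\varsigma^2/\sqrt n).$$

Thus $\mathbb Er_1^2=\tau^2/\delta+O_\prec(\varsigma^2/\sqrt n)$. Insert this in (15) and add the fluctuation bound. ∎

**Completing the proof.** Set $\varepsilon_1=\mu^\top\Delta/\sqrt V$ and $\varepsilon_2=\|w\|_\Sigma^2/V-1$. The risk identity is then (2), and Lemma 8 gives $\varepsilon_1\prec\chi\Lambda$. Next,

$$V\varepsilon_2=2(\Sigma\bar w)^\top\Delta+\big(\|\Delta\|_\Sigma^2-\omega\tau^2\big).$$

We have $\|\Sigma\bar w\|_N\le\sqrt{o_\Sigma}\|\bar w\|_\Sigma$ and $o_\Sigma/n\le\omega/k$. By Lemma 8, the first term is

$$O_\prec\big(\chi\tau\sqrt{\omega/k}\,\|\bar w\|_\Sigma\big)=O_\prec(\chi V/\sqrt k).$$

By Lemma 9, the second is $O_\prec(\chi^2\omega\tau^2(n^{-1/2}+k^{-1/2}))$. Since $\omega\tau^2\le V$ and $\chi\ge1$, the bound on $\varepsilon_2$ follows. The bound on $\Lambda$ follows from $\tau\le\|a\|_2$ and $\mu^\top\bar w=\rho\|a\|_2\|\mu\|_N$. ∎

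### B.2. Proof of the remark after Theorem 3

(a) Since $S\succeq\Sigma$, we have $n\ge\operatorname{tr}\Sigma/(\|\Sigma\|+\kappa)$, so $\kappa\ge c\|\Sigma\|$. Interlacing gives $s_2\le\|\Sigma\|$. Hence $1-t_j\ge c/(1+c)$ for $j\ge2$, and $n\delta\ge(n-1)c/(1+c)$.

(b) For constant or linear targets, $e$ is Gaussian, possibly non-centered, so $\chi\le C_q$. In general, $\bar w^\top x$ is Gaussian with $L^2$ norm $\|SG\,\mathbb E[a\xi]\|\le t_1\|a\|_2$. Thus $\|e\|_{3q}\le C_q\|a\|_{3q}$ and

$$\tau\ge(1-t_1)\|a\|_2.\tag{16}$$

This proves (4).

(c) Take $\Sigma=I$, $\mu=\mathbf e_1$, $d=2n$, and the Bayes teacher at $\lambda=1$. Then $w=2(I-P)\mathbf e_1$. Write $X=[u,Z]$. The Sherman–Morrison formula gives $\gamma(w)^2=Q/(1+Q)$ with $Q=u^\top(ZZ^\top)^{-1}u$. By rotation invariance, $Q$ has the law of $\|u\|^2$ divided by an independent chi-square variable with $n$ degrees of freedom. Hence $\sqrt n\,(\gamma(w)^2-2/3)$ has a nondegenerate normal limit. ∎

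### B.3. Proof of Corollary 4

For $\Sigma=I$ we have $t_1=(1+m)/(1+m+\kappa)$ and $t_2=\dots=t_d=1/(1+\kappa)$. The equation $\sum_jt_j=n$ gives

$$\kappa=\frac{d-n-1+t_1}{n-t_1}=\frac{d-n}n\big(1+O(1/n)\big).$$

Therefore, up to factors $1+O(1/n)$ that are uniform in $m$ and $d$,

$$t_1\approx\frac{n(1+m)}{d+nm},\qquad1-t_1\approx\frac{d-n}{d+nm},\qquad1-t_2\approx1-\frac nd.\tag{17}$$

The eigenvalues of $\kappa N$ are $t_j(1-t_j)\le1/4$. Hence $\omega=1/\kappa$ and $k\ge4n\delta$. Remark (a) bounds $\delta$ from below.

Rescale the target so that $\mathbb Ea^2=1$. The component of $\mathbb E[ax]$ along $\mu/\|\mu\|$ is $\rho\sqrt{1+m}$, and the orthogonal component has norm $\beta$. It follows that

$$\kappa V=\tau^2+\kappa\|\bar w\|^2=1-\mathbb E[ax]^\top G\,\mathbb E[ax]=1-t_1\rho^2-t_2\beta^2,$$

and so

$$\Gamma^2=\frac{m\,t_1(1-t_1)\rho^2}{(1-t_1)\rho^2+(1-t_2)\beta^2+(1-\rho^2-\beta^2)} .$$

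The three terms in the denominator are nonnegative, the last by Bessel's inequality. Substituting (17) therefore preserves relative errors, and gives

$$\Gamma^2=\big(1+O(1/n)\big)\Big(1-\frac nd\Big)\frac{nm^2}{d+nm}\Big[1+(\psi-1)\frac{d+nm}{d(1+m)}\Big]^{-1}.\tag{18}$$

For $a\equiv1$ we have $\rho^2=m/(1+m)$, $\beta=0$, $\psi=1$ and $\chi\le C_q$. Also $n\rho^2\ge n^c/2$. Apply Theorem 3 with $q>2/c$, and Markov's inequality with $t=n^{1/q}$. With probability at least $1-2/n$,

$$\gamma(w_0)^2=(1+o(1))\Big(1-\frac nd\Big)\frac{nm^2}{d+nm}.$$

This event does not involve the teacher, and $\gamma(w_\lambda)^2=\mathsf{Imp}\cdot\gamma(w_0)^2$. Part (i) follows. Part (ii) follows by also applying Theorem 3 and (18) to $w_\lambda$. ∎

**The examples.** Put $s=\mu^\top x$, so that $\mathbb Es^2=m(1+m)$. The first three targets are $2s$, $2s+by$ and $2Fs$, where the signs $y$ and $F$ are independent of $x$. Each has $\beta=0$. Their values of $\rho^{-2}$ are $1$, $1+b^2/(4m(1+m))$ and $(1-2p)^{-2}$. The fourth target has $\rho^2+\beta^2=1$ and $\beta^2/\rho^2=\tan^2\varphi/(1+m)$. These give the stated values of $\psi$. In each case $e$ is a mixture of at most two Gaussians with fixed weights, so $\chi=O(1)$.

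### B.4. Proof of Theorem 5

(i) By (6), $\tau^2\ge\|\theta\|^2=\kappa^2\bar w^\top S^{-1}\bar w$. Equality holds exactly when $e$, and hence $a$, is linear in $x$. Thus $V\ge\|\bar w\|_W^2$, and Cauchy–Schwarz gives $|\Gamma|\le\Gamma_\star$.

We have $\Gamma=\Gamma_\star$ exactly when $a=v^\top x$ and $\bar w=GSv$ is a positive multiple of $W^{-1}\mu$. This says that $v$ is a positive multiple of $v_\star$.

(ii) Let $u=N\mu$. Then $\mu^\top u=\|\mu\|_N^2$. Since $\kappa^2NS^{-1}N\preceq N$, we also have $\|u\|_W^2\le(o_\Sigma+\omega)\|\mu\|_N^2$. Hence $\Gamma_\star^2\ge\|\mu\|_N^2/(o_\Sigma+\omega)$, and every target satisfies

$$\Lambda^2\le\frac{\|\mu\|_N^2}{n\omega}\le\Gamma_\star^2\Big(\frac1k+\frac1n\Big).$$

When $\chi=O(1)$, Theorem 3 and part (i) now give $\gamma(w_\lambda)=\Gamma+o_P(\Gamma_\star)$. This applies to $v_\star$ by Remark (b).

(iii) For $\lambda<1$, the Bayes target is not of the form $v^\top x$, so part (i) applies. For $\lambda=1$, the vector $\bar w$ is proportional to $u=(\Sigma+\kappa I)^{-1}\mu$. By Sherman–Morrison,

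$$S^{-1}u=\Sigma^{-1}u-c_1\Sigma^{-1}\mu,\qquad c_1=\frac{\mu^\top\Sigma^{-1}u}{1+m}<\frac1\kappa .$$

Optimality requires $Wu=c_2\mu$ for some $c_2$. Every eigenvalue $l$ of $\Sigma$ whose eigenspace is not orthogonal to $\mu$ must then satisfy

$$l^2+\omega\kappa^2\big(1-c_1(l+\kappa)\big)-c_2\,l(l+\kappa)=0 .$$

This polynomial has degree at most two and a positive constant term, so it has at most two roots. ∎

### B.5. Proof of Theorem 6

Put $L=n^{2-\alpha}$ and $m_0=n^{2-2\alpha}$, so that $m=m_0+m_0/L$.

**Population quantities.** We have $\|S\|\le3L$ and $\operatorname{tr}S\sim d$. The inequalities $\operatorname{tr}S/(\kappa+\|S\|)\le n\le\operatorname{tr}S/\kappa$ give $\kappa\sim n^3$. Hence $t_1\to0$, $\delta\to1$, and $N=(1+o(1))S/\kappa^2$ in the positive semidefinite order. Since $\operatorname{tr}(\Sigma S)\sim d$,

$$\omega\sim n^3/\kappa^2,\qquad k\ge(1-o(1))\frac d{3L^2}\to\infty .$$

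By Sherman–Morrison, $G\mu$ has two nonzero coordinates, each asymptotic to $\sqrt{m_0}/\kappa$. Therefore

$$\mu^\top G\mu\sim2m_0/\kappa,\qquad\|G\mu\|_\Sigma^2\sim\|\mu\|_N^2\sim m_0L/\kappa^2.\tag{19}$$

**Hard labels and the Bayes teacher.** For $\lambda>0$, we have $a=g_\lambda(u)$ with $u=2\mu^\top\Sigma^{-1}x\sim\mathcal N(2m,4m)$. The function $g_\lambda$ is increasing and 1-Lipschitz, and $g_\lambda(u)\ge u$. Thus $\mathbb Ea\ge2m$ and $\|a-\mathbb Ea\|_p\le C_p\sqrt m$. It follows that $\|a\|_p\sim\mathbb Ea$ uniformly in $\lambda$, and (4) gives $\chi=O(1)$.

Stein's lemma gives $\mathbb E[ax]=c_\lambda\mu$, where $c_\lambda=\mathbb Ea+2\mathbb Eg_\lambda'(u)\ge\mathbb Ea$. For $\lambda=0$ the same conclusions hold with $c_\lambda=1$. Hence $\bar w=c_\lambda G\mu$. Using $V\ge\|\bar w\|_\Sigma^2$ and (19),

$$0\le\Gamma\le(2+o(1))n^{-\alpha/2},\qquad\Lambda=O(n^{-1/2}).$$

Theorem 3 gives $\gamma(w_{\lambda_n})\to0$ in probability, so the risk tends to $1/2$.

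To identify the SVM, write $XX^\top=(\operatorname{tr}S)(I+E)$. By (F1),

$$\mathbb E\|E\|_F^2\le Cn^2\|S\|_F^2/(\operatorname{tr}S)^2=O(n^{-2}).$$

Hence $\|(I+E)^{-1}\mathbf 1-\mathbf 1\|=O_P(n^{-1/2})$. With probability tending to one, all entries of $(XX^\top)^{-1}\mathbf 1$ are positive. On that event $w_0$ satisfies the KKT conditions of the SVM. This proves (i).

**The other teacher.** Now $\mathbb E[ax]=\mathbf e_2$ and

$$\mathbb Ea^2=\mathbf e_2^\top S^{-1}\mathbf e_2=1-\frac{m_0}{1+m}\sim\frac1{m_0}.$$

By (6) and (16), $\tau^2\sim1/m_0$. Moreover, $\bar w=G\mathbf e_2=(\mathbf e_2-\sqrt{m_0}\,G\mu)/(1+\kappa)$. Since $m_0\sqrt L=o(\kappa)$, (19) gives

$$\mu^\top\bar w\sim\sqrt{m_0}/\kappa,\qquad\|\bar w\|_\Sigma=O(1/\kappa),\qquad V\sim\frac{n^3}{m_0\kappa^2}.$$

Thus $\Gamma^2\sim m_0^2/n^3=n^{1-4\alpha}$ and $\rho\sim n^{-\alpha/2}$. We have $\chi=O(1)$ and $n\rho^2\to\infty$, so Theorem 3 gives the student's risk.

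The teacher's weight vector is a positive multiple of $(L+m_0)\mathbf e_2-m_0\mathbf e_1$. Its value of $\gamma$ is positive, and

$$\gamma^2=\frac{m_0L^2}{m_0^2L+(L+m_0)^2}\sim n^\alpha .$$

This proves (ii). ∎

### B.6. Technical Lemma

**Lemma 10.** *Let $X$ consist of $n'\in\{n-2,n-1,n\}$ of the samples, and put $P=I-X^\dagger X$ and $B=S^{1/2}PS^{1/2}$. Then*

$$\|X^\dagger\|\prec(n\kappa)^{-1/2},\qquad\|S^{1/2}X^\dagger\|\prec n^{-1/2},\qquad\|B\|\prec\kappa,\qquad\operatorname{tr}B\prec n\kappa .$$

*Moreover, every deterministic matrix $A$ with $d$ rows satisfies*

$$\|S^{1/2}PA\|_F\prec\kappa\|N^{1/2}A\|_F,\qquad\|S^{1/2}PA\|\prec\kappa\big(\|N^{1/2}A\|+n^{-1/2}\|N^{1/2}A\|_F\big).$$

**Proof.** *The pseudoinverse.* The rows of $X\Pi$ are centered Gaussian with covariance $\Pi S\Pi$, whose $j$th eigenvalue is at least $s_{j+1}$. Put $u_j=s_j/(s_j+\kappa/2)\in(0,1)$. Since $s_j\ge\kappa u_j/2$,

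$$XX^\top\succeq X\Pi X^\top\succeq\frac\kappa2\sum_{j\ge2}u_jz_jz_j^\top$$

for independent standard Gaussian vectors $z_j\in\mathbb R^{n'}$. Also $u_j=2t_j/(1+t_j)\ge t_j+t_j(1-t_j)/2$. Hence

$$\sum_{j\ge2}u_j\ge n+n\delta/2-1\ge l:=n+\lfloor n\delta/4\rfloor .$$

Decrease these weights until their sum is $l$. The resulting vector is a convex combination of 0–1 vectors with exactly $l$ ones. The map $M\mapsto\lambda_{\min}(M)^{-p/2}$ is convex on positive definite matrices. Therefore

$$\mathbb E\|X^\dagger\|^p\le(2/\kappa)^{p/2}\,\mathbb E\|Z^\dagger\|^p,$$

where $Z$ is an $n'\times l$ standard Gaussian matrix. The first bound follows from (F2).

*The tail of the spectrum.* Let $J=\{j:t_j>1-\delta/4\}$. Then $n\delta\le n\delta/4+\sum_{j\notin J}t_j$, so

$$|J|\le\frac{n(1-3\delta/4)}{1-\delta/4}\le n(1-\delta/2).$$

Put $j_0=\lfloor n(1-\delta/2)\rfloor$, and let $Q$ project onto the eigenvectors of $S$ with index above $j_0$. For those indices $s_j\le4\kappa t_j/\delta$. Thus $\|SQ\|\le4\kappa/\delta$ and $\operatorname{tr}(SQ)\le4n\kappa/\delta$. By (F1), $\|XQ\|\prec\sqrt{n\kappa}$.

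*The head of the spectrum.* Let $\Xi_0$ consist of the first $j_0$ columns of $\Xi$ in the eigenbasis of $S$. After a rotation of its columns, $\Xi_0=[\zeta,Z']$. Here $Z'$ is standard Gaussian and independent of $\zeta$, and the entries of $\zeta$ are i.i.d. $\mathcal N(b,1-b^2)$ for some $b\in[0,1)$.

The densities of these laws are uniformly bounded on $[-1/2,1/2]$, so $\Pr[|\zeta_i|\le t]\le Ct$. If $\|\zeta\|\le t\sqrt{n'}$, at least half of the entries have absolute value at most $\sqrt2\,t$. Hence $\Pr[\|\zeta\|\le t\sqrt{n'}]\le(C't)^{n'/2}$, which gives $1/\|\zeta\|\prec n^{-1/2}$.

By rotation invariance of $Z'$, the singular values of $\Xi_0$ have the same law as those of

$$[z,Z']\operatorname{diag}(\|\zeta\|/\|z\|,1,\dots,1),$$

where $z$ is an independent standard Gaussian vector. Since $n'-j_0\ge n\delta/4$, (F2) gives $\|\Xi_0^\dagger\|\prec n^{-1/2}$.

*Combining head and tail.* Simultaneously for all $v$,

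$$\|v\|_S\le\|\Xi_0^\dagger\|\big(\|Xv\|+\|XQ\|\|v\|\big)+\|SQ\|^{1/2}\|v\|\le H\Big(\frac{\|Xv\|}{\sqrt n}+\sqrt\kappa\,\|v\|\Big),$$

where $H\prec1$ does not depend on $v$. Taking $v=X^\dagger u$ gives the second bound. Taking $v=Pu$ gives $\|B\|=\|S^{1/2}P\|^2\prec\kappa$. Since $B\preceq S$, we also have $\operatorname{tr}B\le j_0\|B\|+\operatorname{tr}(SQ)\prec n\kappa$.

Finally, $I=SG+\kappa G$ and $N^{1/2}=S^{1/2}G$ give

$$S^{1/2}PA=BN^{1/2}A+\kappa N^{1/2}A-\kappa\,(S^{1/2}X^\dagger)\,\Xi N^{1/2}A .$$

By (F1), $\|\Xi N^{1/2}A\|_F\prec\sqrt n\,\|N^{1/2}A\|_F$ and $\|\Xi N^{1/2}A\|\prec\sqrt n\,\|N^{1/2}A\|+\|N^{1/2}A\|_F$. Together with the bounds already proved, these give the last two claims. ∎
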